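# Compression under Optional Stopping: When Risk Estimates Obey the Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a learning algorithm based on preferent (stable) compression, the fraction $k_N/N$ of examples retained out of $N$ bounds the risk up to a margin $O(1/\sqrt N)$, provided that $N$ is fixed in advance. We determine the margin required when the user may stop collecting data at any time. For a fixed event, this freedom costs a factor $\sqrt{\ln\ln N}$. For compression schemes it costs more: the optimal margin, uniformly in $k_N$, is

$$(1+o(1))\sqrt{\frac{\ln N}{2N}},$$

and this order is necessary even for the hard-margin support vector machine. The cause is the return of discarded examples. If an example enters the compression at most $\rho$ times on average, then, under a standard locality condition, the optimal margin has order $\sqrt{(\ln\rho+\ln\ln N)/N}$. If discarded examples never return, a two-sided, finite-sample law of the iterated logarithm holds with the classical constant. This case covers convex hulls and version spaces of halfspaces, with no dependence on the dimension.

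## 1 Introduction

Let $z_1,z_2,\ldots$ be independent and identically distributed (i.i.d.), and let $k_N$ count how many of the first $N$ fall in a fixed event of probability $p\in(0,1)$. The law of the iterated logarithm (LIL) states that, almost surely,

$$\limsup_{N\to\infty}\frac{|Np-k_N|}{\sqrt{2Np(1-p)\ln\ln N}}=1. \tag{1}$$

Finite-sample versions of (1), known as confidence sequences [8, 15], hold for all $N$ at once. They allow one to watch the data, stop whenever the estimate is satisfactory, and still report a valid bound.

The same need arises in machine learning, where it is natural to add data and retrain until the certified risk is acceptable. Here, however, the event of interest is the error set of the current hypothesis, and it changes as the data arrive. Time-uniform guarantees are available for PAC-Bayes bounds [7] and for conformal calibration [16]. This paper studies them for compression schemes [20], in which the hypothesis is determined by $k_N$ of the $N$ training examples.

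At a fixed sample size, compression is well understood under a condition called *stability* [3, 14] or *preference* [4]. Campi and Garatti [4] bound the risk by $k_N/N$ plus a vanishing margin, and give lower bounds under further assumptions. Garatti and Campi [11] reduce the margin to $O(1/\sqrt N)$, uniformly in $k_N$, and Paccagnan and Tirlea [21] establish the tightness of fixed-sample preferent compression bounds.

Much less is known when $N$ depends on the data. Garatti, Carè and Campi [12] certify a particular stopping rule for convex scenario programs. For arbitrary rules, the available argument is a union bound over $N$, which introduces a factor $\sqrt{\ln N}$. To our knowledge, it has not been determined whether this factor can be reduced to the $\sqrt{\ln\ln N}$ of (1).

We settle this question. The reduction is impossible in general, and even for the support vector machine (SVM). The loss is governed by how often an example that has left the compression comes back. When this never happens, the upper bound in (1) is recovered with its exact constant.

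Section 2 gives the definitions and the known fixed-sample bound. Section 3 states and discusses the new results. The upper bounds are proved in Section 4, and the lower bounds in Appendices A and B.

## 2 Preferent compression schemes and fixed-sample bounds

### 2.1 Notation

The examples $z_1,z_2,\ldots$ are i.i.d. with law $P$ on a standard Borel space $\mathcal Z$. All maps are assumed measurable. Training sets are finite multisets, $U+U'$ denotes union with multiplicities, and $S_N$ is the multiset of the first $N$ examples.

A *compression function* $\mathsf c$ maps every multiset $U$ to a sub-multiset $\mathsf c(U)\subseteq U$. For a multiset $B$, let

$$V(B)=\{z:\mathsf c(B+z)\ne B\},\qquad \phi(B)=P(V(B)).$$

We write

$$B_N=\mathsf c(S_N),\qquad k_N=|B_N|,\qquad \phi_N=\phi(B_N),\qquad \sigma_N^2=k_N\Big(1-\frac{k_N}{N}\Big).$$

Following [4], $\phi_N$ is called the *probability of change of compression*.

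### 2.2 Preference, locality and risk

The following property is assumed throughout.

**Property 1 (preference).** If $\mathsf c(U)\subseteq U'\subseteq U$, then $\mathsf c(U')=\mathsf c(U)$. ⋆

An upper bound on $\phi_N$ is an upper bound on the risk. Suppose that the hypothesis is a function of the compression and makes no training errors. Every example on which it errs then belongs to $V(B_N)$, so its risk is at most $\phi_N$. If it makes training errors, one adds those examples to the compression. The enlarged compression is still preferent, and its probability of change bounds the risk [4, proof of Theorem 17].

For comparison with what follows, here is the fixed-sample result.

**Theorem 1 ([11]).** For every $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\phi_N\le \frac{k_N}{N}+\frac{\max\{1,\,2\ln(1/\delta)\}}{\sqrt N}. \qquad\star$$

To bound $\phi_N$ from below as well, we use a special case of the non-associativity property of [4].

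**Property 2 (locality).** If $\mathsf c(B)=B$ and no element of $U$ lies in $V(B)$, then $\mathsf c(B+U)=B$. ⋆

## 3 New time-uniform results

All upper bounds in this section hold simultaneously for every $N\ge1$, and hence at any data-dependent stopping time. Given $\delta\in(0,1)$ and the constant $C$ of the statement at hand, put

$$\Lambda_N=\ln\ln(3N)+\ln\frac C\delta,\qquad \Lambda_N^+=\Lambda_N+\ln(1+k_N).$$

The first result requires preference only.

**Theorem 2.** For every $\eta>0$ there is a constant $C$, depending only on $\eta$, such that with probability at least $1-\delta$, for all $N$,

$$\phi_N\le\frac{k_N}{N}+(1+\eta)\frac{\sigma_N\sqrt{2\Lambda_N^+}}{N}+C\frac{\Lambda_N^+}{N}. \qquad\star$$

**Proof.** See Section 4.2. □

Since $\sigma_N^2\le N/4$, the margin is at most $(1+\eta+o(1))\sqrt{\ln N/(2N)}$. To do better, one must restrict how the compression evolves.

**Definition 1 (recourse).** Let $\rho_N\ge1$ be nondecreasing, with $\rho_N/N$ nonincreasing. The scheme has *recourse* $\rho_N$ under $P$ if

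$$\mathbb E\sum_{n=1}^N|B_n\setminus B_{n-1}|\le N\rho_N\quad\text{for all }N. \qquad\star$$

Thus $\rho_N$ bounds the average number of times an example enters the compression. The choice $\rho_N=N$ is always valid.

**Theorem 3.** Assume that $P$ has no atoms and that $\mathsf c$ is local with recourse $\rho_N$. For a universal constant $C$, with probability at least $1-\delta$, for all $N$,

$$\Big|\phi_N-\frac{k_N}{N}\Big|\le C\sqrt{\frac{\ln\rho_N+\Lambda_N}{N}}. \qquad\star$$

**Proof.** See Section 4.3. □

The strongest conclusion holds when a discarded example never returns.

**Property 3 (incrementality).** For all $U$ and $z$, $\ \mathsf c(U+z)\subseteq\mathsf c(U)+z$. ⋆

**Theorem 4.** Assume that $P$ has no atoms and that $\mathsf c$ is incremental. For every $\eta>0$ there is a constant $C$, depending only on $\eta$, such that with probability at least $1-\delta$, for all $N$,

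$$\Big|\phi_N-\frac{k_N}{N}\Big|\le(1+\eta)\frac{\sigma_N\sqrt{2\Lambda_N}}{N}+C\frac{\Lambda_N^+}{N}. \qquad\star$$

**Proof.** See Section 4.4. □

The quantity $\ln(1+k_N)$ has now left the leading term. Let $\delta$ and $\eta$ tend to zero along a sequence. Almost surely on the event where $k_N/\ln\ln N\to\infty$ and $\limsup k_N/N<1$, we obtain

$$\limsup_{N\to\infty}\frac{|N\phi_N-k_N|}{\sigma_N\sqrt{2\ln\ln N}}\le1. \tag{2}$$

The scheme that keeps the examples falling in a fixed event is incremental, so by (1) the constant in (2) is optimal. An additive term of order $\ln\ln N/N$ is also necessary. Indeed, the scheme that keeps the smallest of $N$ uniform variables has $k_N=1$ and $\limsup N\phi_N/\ln\ln N=1$ [22].

The next result shows that the additional logarithms in Theorems 2 and 3 are necessary too.

**Theorem 5.** For every $\eta\in(0,1)$ there is $M_0$ with the following property. Let $p\in(0,1/2]$, and let $n,M$ be integers with $M_0\le M\le np$. There are a law $P$ without atoms and a preferent, local compression function, with recourse $\rho_N\equiv M$ and with $\phi_N\equiv p$, such that

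$$\mathbb P\left\{\exists N\in[n,2n]:\ \phi_N\ge\frac{k_N}{N}+(1-\eta)\sqrt{\frac{2p(1-p)\ln M}{N}}\right\}\ge1-\eta. \qquad\star$$

**Proof.** See Appendix A. □

With $p=1/2$, this result and (1) show that the order in Theorem 3 is optimal. Next take $p=n^{-\gamma}/2$, with $0\le\gamma<1$, and $M=\lfloor np\rfloor$. At the time $N$ provided by Theorem 5, we have $\sigma_N^2\le Np(1-p)$ and $\Lambda_N^+\le(1+o(1))\ln M$. Hence the factor $1+\eta$ in Theorem 2 cannot be replaced by a number below one, at any polynomial growth rate of $k_N$.

### 3.1 From convex hulls to support vector machines

**Case 1: discarded examples never return.** Let $\mathsf c(U)$ be the set of extreme points of the convex hull of $U\subset\mathbb R^d$. This scheme is incremental, and $\phi_N$ is the mass outside the hull. At a fixed $N$, Chatterjee, Diaconis and Holmes [6] prove $\mathbb E(\phi_N-k_N/N)^2\le(6d+7)/N$, and [4] gives dimension-free bounds for laws without atoms. For such laws, Theorem 4 gives a dimension-free confidence sequence and the LIL (2). Pareto fronts are covered in the same way.

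For a classification example, consider unit vectors $x_i$ whose labels $y_i$ are strictly separated by a homogeneous halfspace. Identify an example with $y_ix_i$, and keep those that span the extreme rays of the cone generated by the sample. This scheme is incremental. By Farkas' lemma, $\phi_N$ is the probability that the consistent halfspaces do not determine the label of a new point. Theorem 4 therefore tracks, from both sides, the rejection rate of the perfect selective classifier of [10]. ⋆

**Case 2: discarded examples rarely return.** Nearest-neighbor condensing retains a net of the sample [13]. Give each example an independent uniform priority, scan the examples in that order, and keep one if it is farther than a fixed radius from all those already kept. This scheme is preferent and local, but not incremental.

It computes a random greedy maximal independent set, for which inserting a vertex causes $O(1)$ changes in expectation on every graph [5]. Its recourse is therefore constant, and Theorem 3 gives a margin $O(\sqrt{\ln\ln N/N})$ whatever the metric. ⋆

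**Case 3: unrestricted recourse.** The hard-margin SVM minimizes $\|w\|^2$ subject to $y_i\langle w,x_i\rangle\ge1$. It admits a preferent compression consisting of support vectors [3]. By Theorem 1, at a fixed $N$ its error probability exceeds the fraction of support vectors by at most $O(1/\sqrt N)$. Under optional stopping, it pays the full logarithmic factor. ⋆

**Theorem 6.** For every large $n$ there is a finitely supported, linearly separable distribution in a Euclidean space with the following property. Let $R_N$ be the misclassification probability of the hard-margin SVM trained on $S_N$, and let $s_N$ be the number of training examples on its margin, counted with repetitions. Then, as $n\to\infty$,

$$\mathbb P\left\{\exists N\in[n,2n]:\ R_N\ge\frac{s_N}{N}+\frac13\sqrt{\frac{\ln N}{N}}\right\}\to1. \qquad\star$$

**Proof.** See Appendix B. □

## 4 Proofs of Theorems 2, 3 and 4

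We assume in this section that $P$ has no atoms, so that the examples are almost surely distinct. This loses no generality in Theorem 2. Attach an independent uniform mark to every example and, whenever $\mathsf c$ retains $j$ copies of a value, retain the $j$ copies with the smallest marks. The new scheme is preferent, has the same $k_N$, and has a probability of change at least $\phi_N$.

We fix $\eta\in(0,1/2]$. The letter $C$ denotes constants that depend only on $\eta$ and may change between occurrences. It suffices to prove Theorems 2 and 4 with a leading factor that tends to one as $\eta\to0$.

### 4.1 Preliminary inequalities

For $a,b\in(0,1]$ and $x\ge1$, set

$$d(n,x)=\sqrt{2nabx}+4x.$$

The first lemma compares the law of the compression at size $n$ with its law at one other size $m$. Comparisons across sample sizes underlie [4], and the use of a single $m<n$ is due to [2, 11]. We need a version that is two-sided, has the exact variance, and keeps the probability at size $m$ on the right-hand side.

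**Lemma 1.** Let $d=d(n,x)$. Let $\mathcal A$ be a nonempty family of multisets $B$ with $|B|\le n$ and $\phi(B)\in[1-b,a]$. Then

$$\mathbb P\{B_n\in\mathcal A\}\le e^{-x}\,\mathbb P\{B_m\in\mathcal A\}$$

in each of the following cases:

(i) $n\phi(B)-|B|\ge d$ on $\mathcal A$, and $m=n-\lceil d/a\rceil$;

(ii) $\mathsf c$ is local, $|B|-n\phi(B)\ge d$ on $\mathcal A$, and $m=n+\lfloor d/a\rfloor$. ⋆

**Proof.** Put $w_j(B)=\mathbb P\{\mathsf c(B+S_j)=B\}$. Summing over the possible indices of the retained examples gives

$$\mathbb P\{B_n\in\mathcal A\}=\sum_k\binom nk\int_{\mathcal A}w_{n-k}(B)\,dP^k(B). \tag{3}$$

Fix $B\in\mathcal A$, and write $k=|B|$ and $\phi=\phi(B)$. By preference, $\mathsf c(B+S_{j+1})=B$ implies both $\mathsf c(B+S_j)=B$ and $z_{j+1}\notin V(B)$. Hence $w_{j+1}\le(1-\phi)w_j$, with equality under locality.

In case (i), $0\le k\le a(n-d/a)$, so $k\le m<n$. Multisets with $\phi=1$ then contribute nothing to (3). In case (ii), $\phi<1$ automatically. Comparing (3) at sizes $n$ and $m$, it remains to show that

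$$Q:=\frac{\binom mk}{\binom nk}(1-\phi)^{m-n}\ge e^x.$$

In case (i), with $r=\lceil d/a\rceil$,

$$Q=\prod_{j=0}^{r-1}\Big(1+\frac{(n-j)\phi-k}{(n-j)(1-\phi)}\Big)\ge\prod_{j=0}^{r-1}\Big(1+\frac{d-ja}{nb}\Big).$$

Using $\ln(1+u)\ge u/(1+u)$, we obtain

$$\ln Q\ge\sum_{j=0}^{r-1}\frac{d-ja}{nb+d}\ge\frac{d^2}{2a(nb+d)}\ge\frac{d^2}{2(nab+d)}.$$

In case (ii), with $r=\lfloor d/a\rfloor$,

$$\ln Q=-\sum_{j=1}^{r}\ln\Big(1-\frac{k-(n+j)\phi}{(n+j)(1-\phi)}\Big)\ge\sum_{j=1}^r\frac{d-ja}{mb}\ge\frac{(d-a)^2}{2amb}\ge\frac{(d-1)^2}{2(nab+d)}.$$

Finally, $(d-1)^2\ge(\sqrt{2nabx}+3x)^2\ge2x(nab+d)$. □

The next lemma charges a deviation to a time at which the compression changes. The probability of a change is computed by backwards analysis [23].

**Lemma 2.** Let $\Phi\subseteq[1-b,a]$ and let $L\ge1$ be an integer. Then

$$\mathbb P\{\exists N\le L:\ \phi_N\in\Phi,\ N\phi_N-k_N\ge d(N,x)+1\}\le3La\,e^{-x}.$$

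If $\mathsf c$ is local, then also

$$\mathbb P\{\exists N\le L:\ \phi_N\in\Phi,\ k_N-N\phi_N\ge d(N,x)\}\le\big(2La+6(x+\ln L)^2\big)e^{-x}. \qquad\star$$

**Proof.** Call $N$ a change time if $B_N\ne B_{N-1}$. By preference, this forces $z_N\in B_N$. By exchangeability, every event $E$ determined by $B_N$ satisfies

$$\mathbb P\{E,\ N\text{ is a change time}\}\le\mathbb E\big[(k_N/N)\mathbf 1_E\big]. \tag{4}$$

For the first claim, let $E_N=\{\phi_N\in\Phi,\ N\phi_N-k_N\ge d(N,x)\}$. Lemma 1 gives $\mathbb P(E_N)\le e^{-x}$, and $E_0$ is empty. Suppose that the deviation in the claim occurs at $N$. Let $N'\le N$ be the last time that is either a change time or a multiple of $\lfloor1/a\rfloor$. Then $B_{N'}=B_N$ and $(N-N')\phi_N\le1$, so $E_{N'}$ occurs.

There are at most $2La$ positive multiples of $\lfloor1/a\rfloor$ up to $L$. Since $k_N/N\le a$ on $E_N$, the change times contribute at most $La\,e^{-x}$ by (4). This proves the first claim.

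For the second claim, the first time at which the deviation occurs must be a change time. Put $x'=x+\ln L$, and note that $d(N,x')\le Na+5x'$. By Lemma 1,

$$\mathbb P\{\phi_N\in\Phi,\ k_N>2Na+5x'\}\le e^{-x}/L.$$

By (4) and Lemma 1 again, the required probability is at most

$$\sum_{N=1}^L\Big(2a+\frac{5x'}N+\frac1L\Big)e^{-x}\le(2La+6x'^2)e^{-x}. \qquad\square$$

**Cells.** We apply these lemmas on narrow ranges of $\phi$. For $j\in\mathbb Z$, define the *regular cell*

$$\Phi_j=\Big\{\phi:\ (1+\eta)^j\le\frac{\phi}{1-\phi}<(1+\eta)^{j+1}\Big\}.$$

For $t\in(0,1]$, let $\mathcal C(t)$ consist of the two *extreme cells* $[0,t]$ and $[1-t,1]$, together with the regular cells that meet $(t,1-t)$. These cells cover $[0,1]$, and there are at most $C\ln(e/t)$ of them. To each cell $\Phi$ we attach $a=\sup\Phi$ and $b=1-\inf\Phi$. For $\phi\in\Phi\in\mathcal C(t)$,

$$t\le a\le2\phi+t,\qquad ab\le(1+\eta)^2\phi(1-\phi)+t. \tag{5}$$

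**Passing to observable quantities.** Write $\Delta=|N\phi_N-k_N|$ and $\ell=\ln(1+\Delta/(1+k_N))$. Then

$$N\phi_N(1-\phi_N)\le\sigma_N^2+\Delta,\qquad\ln(1+N\phi_N)\le\ln(1+k_N)+\ell. \tag{6}$$

For $1\le X\le Y$ and $\alpha\le C$, we claim that

$$\Delta\le\alpha\sqrt{2(\sigma_N^2+\Delta)(X+\ell)}+C(Y+\ell)\quad\Longrightarrow\quad\Delta\le\frac{\alpha}{1-\eta}\,\sigma_N\sqrt{2X}+CY. \tag{7}$$

Indeed, $\sigma_N^2\ell\le\Delta$ and $\ell\le\ln(1+\Delta)$. The premise therefore bounds $\Delta-\alpha\sigma_N\sqrt{2X}$ by

$$C\Big(\sqrt{\Delta X}+\sqrt{\Delta\ln(1+\Delta)}+Y+\ln(1+\Delta)\Big),$$

which is at most $\eta\Delta+CY$.

### 4.2 Proof of Theorem 2

Let $C_0\ge e$ be a constant to be chosen. For $i\ge0$ and $\Phi\in\mathcal C(2^{-i})$, apply the first part of Lemma 2 with

$$L=2^{i+1},\qquad x=(1+\eta)\ln\frac{C_0(i+1)2^ia}{\delta}.$$

The failure probability is at most $6(\delta/C_0)(i+1)^{-1-\eta}(2^ia)^{-\eta}$.

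The sum of $(2^ia)^{-\eta}$ over the cells is at most $C$. Indeed, the values $a\le1/2$ are at least $2^{-i}$ and grow geometrically along the regular cells. The other cells number at most $C(i+1)$, and each contributes at most $2^{-\eta(i-1)}$. Summing over $i$, the total failure probability is at most $\delta$ when $C_0$ is large.

Suppose that no failure occurs, and consider $N\in[2^i,2^{i+1})$ with $N\phi_N>k_N$. Take a cell containing $\phi_N$. By (5),

$$\Delta\le\sqrt{2Nabx}+5x\le(1+\eta)\sqrt{2N\phi_N(1-\phi_N)x}+7x.$$

By (5) and (6), $x\le(1+\eta)(\Lambda_N^++\ell)$, provided that the constant in $\Lambda_N$ is at least $4C_0$. The result follows from (6) and (7) with $X=Y=\Lambda_N^+$. □

### 4.3 Proof of Theorem 3

We let the examples arrive in continuous time and compare two arrival rates. The likelihood ratio below is familiar from the theory of stopping sets [24, 1]. We control its maximum through the Hellinger distance, as in [17], using the dyadic argument of Rademacher and Menshov.

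**Likelihood ratios.** Under $\mathbb P_\theta$, the examples arrive at the times $\tau_1<\tau_2<\cdots$ of an independent Poisson process of rate $\theta$. Let $K_t$ be the compression of the examples that have arrived by time $t$, each carrying its arrival time.

Fix times $s,t$ and let $A=K_s\cup K_t$. By preference, $K_s$ and $K_t$ can be recovered by compressing the elements of $A$ that arrived by $s$ and by $t$. Let $v(A)$ be the measure, under $P\otimes\text{Lebesgue}$, of the region

$$\big(V(K_s)\times[0,s]\big)\cup\big(V(K_t)\times[0,t]\big).$$

By preference and locality, a finite set $A'$ of points of the process equals $A$ if and only if two conditions hold:

- the same construction, applied to $A'$ alone, returns $A'$;
- no other point of the process lies in the region associated with $A'$.

Let $\mathcal G_j$ be the set of $j$-tuples satisfying the first condition. The multivariate Mecke formula [18, Theorem 4.4] gives, for $f\ge0$,

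$$\mathbb E_\theta f(A)=\sum_{j\ge0}\frac{\theta^j}{j!}\int_{\mathcal G_j}f(A')\,e^{-\theta v(A')}\,d(P\otimes\text{Lebesgue})^j(A').$$

Thus the laws of $A$ and of $K_t$ under $\mathbb P_\theta$ have densities, with respect to their laws under $\mathbb P_1$,

$$D=\theta^{|A|}e^{(1-\theta)v(A)},\qquad D_t=\theta^{|K_t|}e^{(1-\theta)t\phi(K_t)}.$$

Differentiating $\mathbb E_1D=1$ and $\mathbb E_1D_s=1$ in $\theta$ gives

$$\mathbb E_\theta|A|=\theta\,\mathbb E_\theta v(A),\qquad \mathbb E_\theta|K_s|=\theta s\,\mathbb E_\theta\phi(K_s).$$

The differentiation is justified because $v(A)$ is bounded and $|A|$ is at most a Poisson count.

Let $\theta=e^\lambda$ with $|\lambda|\le1$. Since $2-2\sqrt u\le-\ln u$,

$$\mathbb E_1(\sqrt D-\sqrt{D_s})^2=\mathbb E_\theta\big[2-2\sqrt{D_s/D}\big]\le\mathbb E_\theta\ln\frac D{D_s}=(\lambda+e^{-\lambda}-1)\,\mathbb E_\theta|K_t\setminus K_s|.$$

The coefficient is at most $\lambda^2$, and the same bound holds with $s$ and $t$ exchanged. Therefore

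$$\mathbb E_1(\sqrt{D_t}-\sqrt{D_s})^2\le2\lambda^2\,\mathbb E_\theta|K_s\,\triangle\,K_t|. \tag{8}$$

**A maximal inequality.** Fix $i\ge0$. Let $T=2^{i+3}$, $1\le x\le T$ and $\lambda=\pm\sqrt{x/T}$. If $\nu$ is the number of arrivals by time $T$, the expected number of entries into the compression by that time is at most

$$\mathbb E_\theta[\nu\rho_\nu]\le\rho_T\,\mathbb E_\theta[\nu(1+\nu/T)]\le13T\rho_T.$$

There are no more exits than entries. Hence the right-hand sides of (8), summed over the intervals of any partition of $[0,T]$, total at most $52x\rho_T$.

For an integer $t\le T$, the interval $(0,t]$ is a disjoint union of dyadic intervals, at most one of each of the $i+4$ lengths $1,2,\ldots,T$. For each length, bound the largest squared increment of $\sqrt{D_t}$ by the sum of all of them. Since $D_0=1$, Minkowski's inequality gives

$$\mathbb E_1\max_{t=0,\ldots,T}D_t\le\big(1+(i+4)\sqrt{52x\rho_T}\big)^2\le64(i+4)^2x\rho_T.$$

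Moreover, $\ln D_t\ge\lambda(|K_t|-t\phi(K_t))-\lambda^2T$. Markov's inequality for the two signs of $\lambda$ yields

$$\mathbb P_1\Big\{\max_{t=0,\ldots,T}\big||K_t|-t\phi(K_t)\big|\ge2\sqrt{xT}\Big\}\le128(i+4)^2x\rho_Te^{-x}. \tag{9}$$

**Return to discrete time.** Let $F_i$ be the event that $|N\phi_N-k_N|>2\sqrt{xT}+3\sqrt N$ for some $N\in[2^i,2^{i+1})$. Condition on a sequence of examples in $F_i$, and take the first such $N$.

The arrival times are independent of the examples. With probability at least $\frac34e^{-1}>\frac14$, we have both $|\tau_N-N|\le2\sqrt N$ and $\tau_{N+1}-\tau_N\ge1$. In that case $t=\lceil\tau_N\rceil$ satisfies $t\le T$, $K_t=B_N$ and $|t-N|\le3\sqrt N$, so the event in (9) occurs. Since $xe^{-x}\le e^{-x/2}$,

$$\mathbb P(F_i)\le512(i+4)^2\rho_Te^{-x/2}.$$

This also holds for $x>T$, because $F_i$ is then empty.

Choose $x=2\ln(512(i+4)^4\rho_T/\delta)$, so that $\sum_i\mathbb P(F_i)\le\delta$. For $N\in[2^i,2^{i+1})$ we have $T\le8N$ and $\rho_T\le8\rho_N$, and the theorem follows. □

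### 4.4 Proof of Theorem 4

Preference and incrementality give

$$\mathsf c(U+z)=\mathsf c(\mathsf c(U)+z). \tag{10}$$

Adding examples one at a time in (10) shows that $\mathsf c$ is local.

Also, $\phi_N$ is nonincreasing. If $y\notin V(\mathsf c(U))$, then $\mathsf c(U+y)=\mathsf c(U)$. By (10), $\mathsf c(U+y+z)=\mathsf c(U+z)$, which means that $y\notin V(\mathsf c(U+z))$.

For a finite set $W$, define a compression function on $\mathcal Z\setminus W$ by $\mathsf c_W(U)=\mathsf c(U+W)\setminus W$. By preference,

$$\mathsf c(U+W)=\mathsf c(\mathsf c_W(U)+W). \tag{11}$$

For $A\subseteq U$, we have $\mathsf c_W(U)=A$ if and only if $\mathsf c_W(A)=A$ and no element of $U\setminus A$ lies in $V(\mathsf c(A+W))$. The forward implication follows from (11) and preference, and the converse from (10). Thus $\mathsf c_W$ is preferent and local, and its probability of change at $A$ is $\phi(\mathsf c(A+W))$.

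For a finite set of indices $I$, let $k_N^I$ count the $i\in I$ with $z_i\in B_N$. The next lemma controls this count at all later times with no additional factor.

**Lemma 3.** Let $|I|=n$, let $\Phi\subseteq[1-b,a]$, and let $\mathcal N$ be a finite set of integers, none smaller than $\max I$. For either sign, with the corresponding $m$ of Lemma 1,

$$\mathbb P\{\exists N\in\mathcal N:\ \phi_N\in\Phi,\ \pm(n\phi_N-k_N^I)\ge d(n,x)\}\le e^{-x}\,\mathbb P\{\exists N\in\mathcal N:\ \phi_{N-n+m}\in\Phi\}.$$

If $m<0$, the left-hand side is zero. ⋆

**Proof.** Condition on the examples with indices outside $I$. Let $W_N=\{z_j:j\le N,\ j\notin I\}$. For a multiset $U$ avoiding these examples, put $A_N(U)=\mathsf c_{W_N}(U)$. By (10) and (11), $A_{N+1}(U)$ is a function of $A_N(U)$, and this function does not depend on $|U|$.

Call $A$ *bad at $N$* if $|A|\le n$ and $\phi=\phi(\mathsf c(A+W_N))$ satisfies $\phi\in\Phi$ and $\pm(n\phi-|A|)\ge d(n,x)$. Whether $N$ is the last time in $\mathcal N$ at which $A_N(U)$ is bad can be decided from $A_N(U)$ alone. Write this condition as $A_N(U)\in\mathcal A_N$. For each $U$, of any size, it holds for at most one $N$.

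Let $U_n$ and $U_m$ be i.i.d. samples of sizes $n$ and $m$, independent of the conditioning. Lemma 1, applied to each $\mathsf c_{W_N}$, gives

$$\sum_{N\in\mathcal N}\mathbb P\{A_N(U_n)\in\mathcal A_N\}\le e^{-x}\sum_{N\in\mathcal N}\mathbb P\{A_N(U_m)\in\mathcal A_N\}\le e^{-x}\,\mathbb P\{\exists N\in\mathcal N:\phi(\mathsf c(U_m+W_N))\in\Phi\}.$$

The first sum is the conditional probability to be bounded. On removing the conditioning, $(U_m+W_N)_{N\in\mathcal N}$ has the law of $(S_{N-n+m})_{N\in\mathcal N}$. □

We now prove the theorem. Fix an integer $h$ with $2^{-h}\le\eta^2$. Times $N<2^h$ are covered by enlarging $C$. For $i\ge h$, and a constant $C_0\ge e$ to be chosen, set

$$x_i=(1+\eta)\ln\frac{C_0(i+1)}{\delta},\qquad t_i=\min\{1,\,64x_i2^{-i}\}.$$

Let $g_i$ be the largest power of two not exceeding $\max\{1,2^{i-h}/(i+1)\}$. Given $N\in[2^i,2^{i+1})$, round $N$ down to a multiple $n$ of $2^{i-h}$, and to a multiple $n'$ of $g_i$. This splits the indices into three blocks,

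$$[1,n],\qquad(n,n'],\qquad(n',N].$$

For each $i$, there are $2^h$ values of $n$. There are at most $C(i+1)^2\le Ce^{2x_i}$ pairs $(n',\Phi)$ with $\Phi\in\mathcal C(t_i)$. We bound $\big||I|\phi_N-k_N^I\big|$ on each block $I$, for every cell containing $\phi_N$. The constants in the failure probabilities below do not depend on $C_0$.

*First block.* Apply Lemma 3 with $I=[1,n]$, $\mathcal N=[n,n+2^{i-h})$ and $x=x_i$. A plain union bound over the cells would cost a second $\ln\ln N$ and lose the constant in (2). We use the right-hand side of Lemma 3 instead.

For a regular cell, $na\ge64x_i$, so $d(n,x_i)/a\le n/4$. All the shifted times $N-n+m$ then lie in $[2^{i-1},2^{i+2})$. Let $v_i$ be the number of regular cells of $\mathcal C(t_i)$ that the sequence $(\phi_N)$ visits during this window. Summing over $i$, $n$, the cells and the signs, the failure probability is at most

$$2^{h+1}\frac{\delta}{C_0}\sum_{i\ge h}\frac{2+\mathbb Ev_i}{(i+1)^{1+\eta}}. \tag{12}$$

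Windows whose indices agree modulo 3 are disjoint. Over disjoint windows, a monotone sequence visits at most as many (window, cell) pairs as the number of windows plus the number of cells. For $i\le j$, all cells concerned belong to $\mathcal C(2^{-j})$. Hence $\sum_{i\le j}v_i\le C(j+1)$ on every sample path. Grouping the terms of (12) dyadically shows that it is at most $C\delta/C_0$.

Outside this failure event, the deviation on the first block is at most $\sqrt{2Nabx_i}+4x_i$.

*Second block.* Apply Lemma 3 with $I=(n,n']$, $\mathcal N=[n',n'+g_i)$ and $x=3x_i$, bounding the probability on its right-hand side by one. For each $i$, the failure probability is at most $Ce^{-x_i}$. Since $n'-n\le\eta^2N$, the deviation is at most $\eta\sqrt{6Nabx_i}+12x_i$.

*Third block.* Condition on $W=S_{n'}$. Apply both parts of Lemma 2 to $\mathsf c_W$, with $L=g_i$ and with $x$ equal to $y=6x_i+\ln(2^ia)$. Since $y+\ln g_i\le6x_i+2i\le8e^{x_i}$, the failure probability for a pair $(n',\Phi)$ is at most

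$$\big(5g_ia+6(y+\ln g_i)^2\big)e^{-y}\le Ce^{-4x_i}.$$

For each $i$, these sum to at most $Ce^{-x_i}$. We have $N-n'\le\eta^2N/(i+1)$ and $y\le6(i+1)x_i$, so the deviation is at most $\eta\sqrt{12Nabx_i}+5y$.

Since $\sum_ie^{-x_i}\le C\delta/C_0$, a large $C_0$ makes the total failure probability at most $\delta$. If no failure occurs, adding the three deviations gives

$$\Delta\le(1+5\eta)\sqrt{2Nabx_i}+46x_i+5\ln(2^ia).$$

By (5), (6) and $Nt_i\le128x_i$,

$$Nab\le(1+\eta)^2(\sigma_N^2+\Delta)+128x_i,\qquad\ln(2^ia)\le\ln(1+k_N)+\ell+\ln(64x_i).$$

Finally, $x_i\le(1+\eta)\Lambda_N$ when the constant in $\Lambda_N$ is at least $2C_0$. The theorem follows from (7) with $X=\Lambda_N$ and $Y=\Lambda_N^+$. □

**Remark 1 (On what must be known in advance).** The margins in Theorems 2 and 4 depend on the data only through $k_N$, and incrementality is a property of the algorithm alone. Theorem 3 requires a prior bound on the *expected* number of entries, such as the one in Case 2. We do not know whether the observed number can be used in its place. ⋆

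## Appendix A. The logarithm of the recourse is necessary

We prove Theorem 5. The construction uses a small part of the sample as a counter, whose value selects one of many independent regions.

We need Kolmogorov's converse exponential inequality [19, Lemma 8.1] in the following form. If $X$ is binomial with variance $\sigma^2$, then, as $y\to\infty$ with $y/\sigma\to0$,

$$\mathbb P\{\mathbb EX-X\ge y\sigma\}\ge\exp\big(-(1+o(1))y^2/2\big). \tag{13}$$

It suffices to show that the probability in Theorem 5 tends to one along any sequence of admissible $(n,p,M)$ with $M\to\infty$. Put

$$J=\lfloor M/\ln M\rfloor,\qquad\alpha=3J/n,\qquad\beta=\frac{p-\alpha}{1-\alpha}.$$

Then $\alpha=o(p)$ and $\beta\sim p$.

An example is $(u,\xi_1,\ldots,\xi_J)$, with independent coordinates, $u$ uniform on $[0,1]$ and each $\xi_j$ Bernoulli$(\beta)$. Let $F=\{u\le\alpha\}$ and $F_j=F\cup\{\xi_j=1\}$, so that $P(F_j)=p$. Define

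$$j(U)=\min\big\{J,\ \max\{1,\ |U\cap F|-4J\}\big\},\qquad\mathsf c(U)=U\cap F_{j(U)},$$

where intersections keep multiplicities.

Adding or deleting examples outside $F_{j(U)}$ changes neither $j(U)$ nor $\mathsf c(U)$, while an example added inside $F_{j(U)}$ is retained. Hence $\mathsf c$ is preferent and local, $V(\mathsf c(U))=F_{j(U)}$, and $\phi_N\equiv p$. The index $j(S_N)$ is nondecreasing, and no example leaves the compression while it is constant. Each example therefore enters at most $J\le M$ times.

Let $G_N=|S_N\cap F|$. By Kolmogorov's maximal inequality, with probability at least $1-6J/M\to1$,

$$\max_{N\le2n}|G_N-\alpha N|\le\sqrt M.$$

Condition on first coordinates for which this holds. For large $M$, we have $G_n\le4J$ and $G_{2n}\ge5J$. So for $j=1,\ldots,J$, the first time $T_j$ at which $G_N=4J+j$ lies in $(n,2n]$.

At that time $k_{T_j}=G_{T_j}+X_j$, where $X_j$ is binomial with parameters $T_j-G_{T_j}$ and $\beta$. The $X_j$ are conditionally independent, because they involve different coordinates of the examples. Moreover,

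$$T_jp-k_{T_j}=(1-\beta)(\alpha T_j-G_{T_j})+(\mathbb EX_j-X_j)\ge\mathbb EX_j-X_j-\sqrt M.$$

Uniformly in $j$, $\operatorname{Var}X_j\sim T_jp(1-p)\ge M/2$. Apply (13) with $y=(1-\eta/2)\sqrt{2\ln M}$. Each of the $J=M^{1-o(1)}$ independent events $\{\mathbb EX_j-X_j\ge y\sqrt{\operatorname{Var}X_j}\}$ has probability at least $M^{-(1-\eta/2)^2-o(1)}$. One of them therefore occurs with probability tending to one. Since $\sqrt M=o(y\sqrt{\operatorname{Var}X_j})$, the required inequality holds at that $T_j$. □

## Appendix B. The lower bound for support vector machines

We prove Theorem 6 by making the SVM carry out the selection of Appendix A. Encoding a computation in the constraints of a convex program is a classical device [9].

**Constraints.** Let $J=\lfloor n^{1/3}\rfloor$ and $H=n^3$. The variables form four blocks: a scalar $v$; $u_h$ for $1\le h\le H$; $g_j$ for $0\le j\le J+1$; and $q_{h,\xi}$ for $1\le h\le H$ and $\xi\in\{-1,1\}^J$. Each example imposes a constraint $f\ge1$, where $f$ is one of the following linear forms.

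| Example | Linear form $f$ |
|---|---|
| anchor | $v$ |
| counter $h$ | $v+2(u_h-v)$ |
| gate $j$ | $v+2\big(g_j-\sum_hu_h+(4J+j)v\big)$ |
| probe $(h,\xi)$ | $v+2\big(q_{h,\xi}-\sum_{j=1}^J\xi_j(g_{j-1}-2g_j+g_{j+1})\big)$ |

The objective is $v^2+\epsilon_1\|u\|^2+\epsilon_2\|g\|^2+\epsilon_3\|q\|^2$. Rescaling the coordinates turns it into $\|w\|^2$ and each form into $\langle w,x_f\rangle$. Presenting the example as $(yx_f,y)$, with an independent uniform sign $y$, gives a hard-margin SVM. An example is misclassified when its form is negative.

Every constraint bounds a variable of its own from below by an affine function of earlier blocks. The full system is therefore feasible, so the examples are linearly separable.

**The solution.** Fix a training set that contains the anchor, all the gates, and exactly $G$ distinct counters.

At the optimum, $q_{h,\xi}$ is the positive part of its lower bound if that probe is present, and zero otherwise. Every feasible choice of the first three blocks extends to the fourth. By strong convexity, as $\epsilon_3\to0$ these three blocks converge to the solution of the problem without probes. Repeat this argument as $\epsilon_2\to0$, and then as $\epsilon_1\to0$. The iterated limit is

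$$v=1,\qquad u_h=\mathbf 1\{\text{counter }h\text{ is present}\},\qquad g_j=(G-4J-j)_+.$$

In particular, $g_{j-1}-2g_j+g_{j+1}=\mathbf 1\{G=4J+j\}$.

Suppose that $G=4J+j$ with $1\le j\le J$. In the limit, every probe with $\xi_j=-1$ has $f=3$, and every absent probe with $\xi_j=1$ has $f=-1$. There are finitely many sets of constraints. We can therefore fix positive $\epsilon_1,\epsilon_2,\epsilon_3$ for which every form is within $1/2$ of its limit, for all these training sets. With this choice:

- no probe with $\xi_j=-1$ lies on the margin;
- every absent probe with $\xi_j=1$ is misclassified.

**The distribution.** Give the anchor and each gate probability $n^{-0.9}$. Spread probability $3J/n$ uniformly over the counters, and the rest uniformly over the probes. The examples other than probes have total probability $o(n^{-1/2})$. With probability tending to one, all of the following hold:

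- the anchor and all gates appear by time $n$;
- up to time $2n$, no counter is repeated and at most $\sqrt n$ examples are not probes;
- at most $4J$ counters appear by time $n$, and at least $5J$ by time $2n$.

Condition on everything except the vectors $\xi$, and assume that these events occur. Let $T_j\in(n,2n]$ be the first time at which $4J+j$ counters have appeared. Let $X_j$ count the probes with $\xi_j=1$ among the first $T_j$ examples. At most $2n$ of the $H$ values of $h$ have been seen by then. For large $n$, it follows that

$$R_{T_j}\ge\frac12-\frac1{\sqrt n},\qquad s_{T_j}\le X_j+\sqrt n.$$

The $X_j$ are conditionally independent binomial variables, with success probability $1/2$ and with between $T_j-\sqrt n$ and $T_j$ trials. Apply (13) with $y=\frac34\sqrt{\ln n}$. Each deviation has probability at least $n^{-9/32-o(1)}$, and $9/32<1/3$. Hence, with probability tending to one, some $j$ satisfies

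$$X_j\le\frac{T_j}2-\Big(\frac38-o(1)\Big)\sqrt{T_j\ln n}.$$

At $N=T_j$, this gives $R_N-s_N/N\ge(3/8-o(1))\sqrt{\ln N/N}$. Since $3/8>1/3$, the theorem follows. □
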